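# Optimal cross-validation under shape constraints: exact minimax constants in univariate density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Density estimation on $[0,1]$ with quadratic loss is studied over uniformly bounded densities that are monotone, convex, concave, log-concave, or have a $k$-th derivative of constant sign. The exact asymptotic minimax risk is determined, globally and near every density. It is the product of an explicit functional and a constant $\kappa_k$ that depends only on the order of the constraint. This constant is defined by a Gaussian problem, and no closed form is obtained for it.

A single leave-$p$-out estimator attains this risk on all these classes, without knowing the shape or the bound. The Grenander estimator and the log-concave maximum likelihood estimator miss it by a fixed factor. Over all log-concave densities on $\mathbb R$, the minimax squared Hellinger risk is shown to be equivalent to $\frac34(2\varpi^2/3)^{2/5}\kappa_2\,n^{-4/5}$, where $\varpi$ is the lemniscate constant.

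**AMS subject classifications:** Primary 62G07, 62C20; secondary 62G09.

**Keywords and phrases:** Cross-validation, leave-$p$-out, shape constraints, exact minimax constant, Grenander estimator, log-concavity.

## 1. Introduction

### 1.1. Shape constraints and exact constants

Maximum likelihood is the standard method for estimating a density of known shape. Rates of convergence are well understood: see Birgé (1987) for monotone densities, Groeneboom et al. (2001) for convex ones, and Doss and Wellner (2016) and Kim and Samworth (2016) for log-concave ones. The asymptotic loss of the Grenander estimator is known at a fixed smooth density (Groeneboom, 1985; Kulikov and Lopuhaä, 2005), and its distribution function is asymptotically minimax (Kiefer and Wolfowitz, 1976). These results do not say whether maximum likelihood estimates the *density* efficiently. That requires a lower bound with the right constant.

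Exact constants for integrated squared error go back to Pinsker (1980), for ellipsoids. Sharp adaptive density estimators on Sobolev ellipsoids appear in Rigollet (2006) and Efromovich (2008), among others. Donoho and Johnstone (1998) and Zhang (2005) treat Besov bodies in Gaussian noise. These classes constrain the sizes of coefficients in a basis, which a shape constraint does not. We know of no exact constant for an integrated loss over a class defined by shape alone.

### 1.2. Cross-validation

Celisse (2014) obtained closed forms and oracle inequalities for leave-$p$-out (Lpo) cross-validation of projection estimators. He deduced minimax adaptivity on Hölder balls, with different constants in the upper and lower bounds. Rigollet and Tsybakov (2007) combined kernel estimators on a validation sample, averaged over splits, and reached Pinsker's constant.

This raises the question addressed here: can cross-validation find an exactly optimal estimator in problems where the form of that estimator is unknown?

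### 1.3. Main contributions

Section 2 introduces an Lpo estimator built from nonlinear local rules, with a closed-form criterion. Section 3 proves three results.

- For bounded shape-constrained densities on $[0,1]$, the exact local and global minimax quadratic risks are identified, and Lpo attains them (Theorem 3.1).
- The monotone and log-concave maximum likelihood estimators do not attain them (Theorem 3.2).
- The univariate Hellinger rate of Kim and Samworth (2016) is sharpened to an asymptotic equivalent, which maximum likelihood also misses (Theorem 3.3).

Several tools are borrowed. Theorem 2.1 adapts the linear aggregation argument of Rigollet and Tsybakov (2007). Learning one rule from many blocks is the compound decision idea of Robbins (1951), used for exact adaptation by Zhang (2005). Least favourable priors and thresholding are used as in Donoho and Johnstone (1998), and rescaling as in Low (1993). Technical lemmas are in Appendix A, and quoted results in Appendix B.

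## 2. Cross-validation of local estimators

### 2.1. Statistical framework

#### 2.1.1. Notation

The observations $X_1,\dots,X_n$ are i.i.d. with law $P$ and density $s$ on $[0,1]$, and $P_n$ is their empirical measure. The risk of an estimator $\check s$ is $R_n(\check s,s)=\mathbb E_s\|\check s-s\|^2$, where $\|\cdot\|$ is the $L^2$ norm.

Let $\mathcal P_j$ be the polynomials of degree at most $j$. Let $\mathcal I_D$ be the partition of $[0,1)$ into $D$ intervals $I=[x_I,x_I+1/D)$. For a function $u$ on $[0,1)$, set
$$u_I(x)=\sqrt D\,u(D(x-x_I))\,\mathbf 1_I(x).$$
Derivatives are distributional, and a function is identified with the measure of which it is the density. For an integer $k\ge1$, put
$$\theta=\frac2{2k+1},\qquad \beta=\frac{2k}{2k+1}=1-\frac\theta2 .$$
Unless stated otherwise, $C,c>0$ depend only on $k$ and on the bound $B$ below.

#### 2.1.2. Shape classes

Fix $B>1$. A *shape class of order $k$* is one of the following sets $\mathcal F$ of densities bounded by $B$.

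- **Sign constraints.** For a fixed $\sigma\in\{-1,1\}$, the densities with $\sigma s^{(k)}\ge0$ on $(0,1)$. This gives monotone densities for $k=1$, and convex or concave ones for $k=2$. Set $O_s=(0,1)$ and $\Phi_s=0$.
- **Log-concavity.** The log-concave densities. Here $k=2$, $\sigma=-1$, $O_s$ is the interior of the support, and $\Phi_s=(s')^2/s$.

In both cases the constraint says that
$$\mu_s=\sigma s^{(k)}+\Phi_s$$
is a nonnegative measure on $O_s$. In the second case $\mu_s=-s(\log s)''$. Let $m_s$ be the density of the absolutely continuous part of $\mu_s$, and define
$$J(s)=\int_{O_s}s^\beta m_s^\theta .\tag{1}$$

### 2.2. Leave-$p$-out cross-validation

Let $\nu=n-p$, and let $P_\nu$ be the empirical measure of a training sample of size $\nu$. For $I\in\mathcal I_D$, put
$$H_I=DP_\nu(I),\qquad Y_I(g)=\sqrt\nu\,P_\nu(g_I).$$

Let $\mathcal G$ be the countable set of right-continuous piecewise polynomials on $[0,1)$ with finitely many dyadic breakpoints and real algebraic coefficients. Fix an enumeration of $\mathbb Q\times\mathcal G\times\mathcal G$. The *base estimators* are
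$$\sum_{I\in\mathcal I_D}Y_I(g)\,u_I,\qquad
\sum_{I\in\mathcal I_D}\cos\big(qH_I+2^{-j}Y_I(g)\big)u_I,\qquad
\sum_{I\in\mathcal I_D}\sin\big(qH_I+2^{-j}Y_I(g)\big)u_I .$$
Here $(q,g,u)$ ranges over the first $\lceil\log n\rceil$ triples, and $D$ and $2^j$ range over the powers of two in $[1,n]$. There are $M_n=O(\log^3n)$ base estimators. Write $\hat s_\alpha$ for their linear combination with weights $\alpha\in\mathbb R^{M_n}$.

For a test set $e\subset\{1,\dots,n\}$ of size $p$, let $P_n^e$ be its empirical measure and $X^{(e)}$ the remaining observations. Let $\operatorname{av}_e$ denote the average over all such sets. Define
$$\hat R_p(\alpha)=\operatorname{av}_e\Big[\|\hat s_\alpha(X^{(e)})\|^2-2P_n^e\,\hat s_\alpha(X^{(e)})\Big],\qquad
\hat s=\operatorname{av}_e\,\hat s_{\hat\alpha}(X^{(e)}),\tag{2}$$
where $\hat\alpha$ minimizes $\hat R_p$. No shape, order or bound enters this definition.

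### 2.3. Closed-form expressions

**Proposition 2.1.** *Let $\Sigma_\nu$ be the elementary symmetric polynomial of degree $\nu$. For any numbers $z_1,\dots,z_n$ and function $u$,*
$$\operatorname{av}_e\prod_{i\notin e}z_i=\frac{\Sigma_\nu(z)}{\binom np},\qquad
\operatorname{av}_e\Big[P_n^e(u)\prod_{i\notin e}z_i\Big]=\frac{\sum_ju(X_j)\,\Sigma_\nu\big((z_i)_{i\ne j}\big)}{p\binom np}.$$
*All averages in (2) reduce to polynomially many such expressions.*

*Proof.* Both identities enumerate the training sets. The exponential $\exp(\mathrm i[qH_I+2^{-j}Y_I(g)])$ is a product over training points. Also, $Y_I(g)$ is the coefficient of $\tau$ in $\prod_{i\notin e}(1+\tau g_I(X_i)/\sqrt\nu)$. Products of two such quantities have the same form. ∎

Each $\Sigma_\nu$ takes $O(n^2)$ arithmetic operations, so the splits need not be enumerated.

### 2.4. Oracle inequality

**Theorem 2.1.** *For every bounded density $s$ and $1\le p<n$,*
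$$R_n(\hat s,s)\le\inf_\alpha R_\nu(\hat s_\alpha,s)+\|s\|_\infty M_n/p .$$

*Proof.* Give families $(u_e)_e$ of functions the squared norm $\operatorname{av}_e\|u_e\|^2$. Let $\Pi$ be the orthogonal projection onto the space of families $U_\alpha=(\hat s_\alpha(X^{(e)}))_e$.

For each $e$, let $z_e$ represent the linear form $P_n^e-P$ on the span of the base estimators trained on $X^{(e)}$. Conditioning on $X^{(e)}$ and expanding in an orthonormal basis gives $\mathbb E\|z_e\|^2\le\|s\|_\infty M_n/p$.

Up to a term free of $\alpha$, we have $\hat R_p(\alpha)=\|U_\alpha-s-z\|^2$. Hence a minimizer exists and $U_{\hat\alpha}=\Pi(s+z)$. For every $\alpha$,
$$\|U_{\hat\alpha}-s\|^2=\|\Pi s-s\|^2+\|\Pi z\|^2\le\|U_\alpha-s\|^2+\|z\|^2 .$$
Apply Jensen's inequality and take expectations. ∎

## 3. Optimal cross-validation under shape constraints

### 3.1. The Gaussian constant

Let $f$ be a random element of $L^2(0,1)$, observed as $Y=f+\dot W$ in independent standard white noise. Write $\operatorname{mmse}(f)=\inf_{\check f}\mathbb E\|\check f(Y)-f\|^2$ for the Bayes risk.

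Let $\mathcal C(r)$ be the set of $f\perp\mathcal P_{k-1}$ such that $f^{(k)}$ is a nonnegative measure on $(0,1)$ of mass at most $r$. It is convex and compact, and its elements satisfy $\|f^{(i)}\|_\infty\le Cr$ for $i<k$. Put
$$\varrho(r)=\sup\{\operatorname{mmse}(f):f\in\mathcal C(r)\text{ a.s.}\}.$$

Call a pair $(w,\lambda)$ *admissible* if:

- $w$ is a random function with finitely many values, each bounded, compactly supported in $(0,1)$ and of integral zero;
- $\lambda$ is a deterministic positive measure on $(0,1)$, of mass $0<|\lambda|<\infty$, with $w^{(k)}+\lambda\ge0$.

**Proposition 3.1.** *The limit $\kappa_k=\lim_{r\to\infty}r^{-\theta}\varrho(r)$ exists in $(0,\infty)$, and*
$$\kappa_k=\sup_{(w,\lambda)\text{ admissible}}\ \frac{\operatorname{mmse}(w)}{|\lambda|^\theta}.$$
*The supremum is approached by pairs with $|\lambda|\to\infty$.*

The proof is in Section A.3. We often write $\kappa$ for $\kappa_k$.

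### 3.2. Exact adaptivity in the minimax sense

**Theorem 3.1 (Exact constant).** *Let $\mathcal F$ be a shape class of order $k$, and let $s\in\mathcal F$.*

*(i) For every $\delta>0$, with the infimum taken over all estimators,*
$$\liminf_n\ n^\beta\inf_{\check s}\ \sup_{t\in\mathcal F,\ \|t-s\|\le\delta}R_n(\check s,t)\ge\kappa_kJ(s).$$

*(ii) Assume $p/n\to0$ and $p/(n^\beta\log^3n)\to\infty$. For every sequence $s_n\in\mathcal F$ converging to $s$ in $L^2$,*
$$\limsup_n\ n^\beta R_n(\hat s,s_n)\le\kappa_kJ(s).$$

Thus $\kappa_kJ(s)$ is the local asymptotic minimax risk at $s$, with no smoothness assumed beyond the shape. The choice $p=\lfloor n/\log n\rfloor$ works for all classes at once.

**Corollary 3.1.** *With $p$ as in (ii),*
$$\lim_n n^\beta\inf_{\check s}\sup_{s\in\mathcal F}R_n(\check s,s)=\lim_n n^\beta\sup_{s\in\mathcal F}R_n(\hat s,s)=\kappa_k\sup_{\mathcal F}J<\infty .$$
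*For nonincreasing densities bounded by $B\ge3$, the limit is $(2/3)^{2/3}B\,\kappa_1$.*

*Proof of Theorem 3.1(i).* Fix $0<\varepsilon<\min(1/4,\kappa/2)$ and an admissible pair with $\operatorname{mmse}(w)\ge(\kappa-\varepsilon)|\lambda|^\theta$.

**Choice of intervals.** Almost every $x_0\in O_s$ with $s(x_0)m_s(x_0)>0$ has the following properties, where $m=m_s(x_0)$:

- $s$ is continuous at $x_0$;
- $|\mu_s-m|(V)=o(|V|)$ for closed intervals $V$ centred at $x_0$;
- $s(x_0)<B$.

The last holds because the successive pointwise derivatives of $s$ vanish almost everywhere on $\{s=B\}$.

Take such an $x_0$ and a small $V\subset O_s$. Put $h=(1-\varepsilon)s(x_0)$ and $m'=(1-\varepsilon)m$. Divide $V$ into
$$N=\Big\lfloor|V|\big(m'\sqrt{n/h}\,/|\lambda|\big)^\theta\Big\rfloor$$
blocks of length $\Delta$, with left endpoints $x_i$.

**The prior.** With independent copies $w_i$ of $w$, set
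$$w_{n,i}(x)=\sqrt{h/(n\Delta)}\ w_i\big((x-x_i)/\Delta\big).$$
Let $\lambda_n$ consist of one copy of $\lambda$ per block, rescaled in the same way as $w^{(k)}$. Then
$$\mu_n=\lambda_n+\sum_iw_{n,i}^{(k)}\ge0 .$$
Under both $\lambda_n$ and $\mu_n$, each block has mass $\sqrt{h/n}\,\Delta^{1/2-k}|\lambda|=(m'+o(1))\Delta$.

Let $\pi_n\in\mathcal P_k$ have the same moments of orders $0,\dots,k$ on $V$ as $\mu_s-\lambda_n$. It converges to a polynomial that is within $C|\mu_s-m|(V)/|V|$ of $\varepsilon m$ on $V$. So $\varepsilon m/2\le\pi_n\le m$ when $V$ is small and $n$ is large.

Let $G_n$ vanish to the left of $V$ and solve
$$\sigma G_n^{(k)}=(\mu_n+\pi_n-\mu_s)\mathbf 1_V .$$
The right side has vanishing moments up to order $k$. Hence $G_n$ is supported in $V$ and has integral zero. Moreover $\|G_n^{(i)}\|_\infty\le Cm|V|^{k-i}$ for $i<k$.

For small $V$ and large $n$, the function $t_n=s+G_n$ therefore satisfies $|t_n-s|\le\delta$ and $|\Phi_{t_n}-\Phi_s|\le\varepsilon m/2$. Its values on $V$ lie in a fixed compact subset of
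$$\big(h,\ \min\{B,(1+\varepsilon)s(x_0)\}\big).\tag{3}$$
On $V$ we have $\mu_{t_n}=\mu_n+\pi_n+\Phi_{t_n}-\Phi_s$, so
$$\mu_n\le\mu_{t_n}\le\mu_n+2m .\tag{4}$$
Thus $t_n\in\mathcal F$.

Perform this construction independently on finitely many disjoint intervals $V$, and keep the name $t_n$. Then $t_n=\bar t_n+\sigma\sum w_{n,i}$, where $\bar t_n$ is a deterministic density. Both $t_n$ and $\bar t_n$ converge uniformly to a density $\bar t$ that is continuous at every point of each $V$.

**The Bayes risk.** The likelihood ratio with respect to $\bar t_n$ factorizes over blocks, so the posterior is a product. The Bayes risk for $w_i$ is
$$\mathbb E_{\bar t_n}\min_u\sum_v\mathbb P(w=v)\,L_i(v)\,\|u-v\|^2,$$
where $L_i(v)$ is the likelihood ratio of block $i$ when $w_i=v$.

Consider blocks tending to a point $x\in V$, and put $\gamma=h/\bar t(x)\le1$. The perturbations tend uniformly to zero. A second-order expansion of the logarithm and the central limit theorem give, jointly in $v$,
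$$\log L_i(v)\Rightarrow\sqrt\gamma\,\dot W(v)-\gamma\|v\|^2/2 .$$
By the portmanteau theorem, the lower limit of the Bayes risk is at least the Gaussian Bayes risk at noise variance $1/\gamma$. This is at least $\operatorname{mmse}(w)$. By compactness of $V$, the bound is uniform over blocks. Summing gives
$$\liminf_n n^\beta\,\mathbb E\int_V\big(t_n-\mathbb E[t_n\mid X]\big)^2\ge(\kappa-\varepsilon)\Lambda_V,\qquad\Lambda_V=|V|h^\beta m'^{\,\theta}.\tag{5}$$

For small $V$, $\Lambda_V\ge(1-\varepsilon)^3\int_Vs^\beta m_s^\theta$. By Vitali's covering theorem, the intervals can exhaust $\{sm_s>0\}$ up to a null set. Sum (5) over finitely many of them, let their number grow, and let $\varepsilon\to0$. This argument does not presuppose $J(s)<\infty$. ∎

*Proof of Theorem 3.1(ii).* By Theorem 2.1, it suffices to exhibit good deterministic weights along a subsequence of any given subsequence.

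Let $\Pi^\perp$ be the projection onto $\mathcal P_k^\perp$, and let $(\varphi_i)_{i\ge1}\subset\mathcal G$ be the multiwavelet basis of this space (Section A.2). Fix $\varepsilon>0$ and $r_0\ge1$. Choose a power of two $D$ with
$$r_n=\sqrt\nu\,D^{-k-1/2}\in[r_0,2^{k+1/2}r_0].$$
Along a subsequence $r_n\to r$. Note that $\nu^\beta D/\nu=r_n^{-\theta}$.

We estimate three orthogonal parts of $s_n$.

- The piecewise polynomial part of degree $k$ on $\mathcal I_D$ is estimated by its empirical coefficients, with risk at most $CD/\nu$.
- For a large fixed $l_0$, Lemma A.3 estimates the details at scales finer than $\mathcal I_{2^{l_0}D}$, with risk at most $D/\nu+o(\nu^{-\beta})$.
- There remain the coefficients on $(\varphi_i)_I$, for $I\in\mathcal I_D$ and $i\le N_0=(k+1)(2^{l_0}-1)$.

Taking instead $r_0=1$ and $l_0=0$ removes the third part and shows that
$$\limsup_n\ n^\beta\sup_{t\in\mathcal F}R_n(\hat s,t)<\infty.\tag{6}$$
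With (i), this implies that $J$ is bounded on $\mathcal F$.

**The limiting block.** Draw $x$ uniformly in $[0,1)$, and let $I\in\mathcal I_D$ contain it. Define
$$g_n=\Pi^\perp\Big[\sqrt{\nu/D}\ s_n(x_I+\cdot/D)\Big],\qquad a_n=r_nD\mu_{s_n}(I).$$
Set $a_n=0$ unless $x\in O_s$ and $\bar I\subset O_{s_n}$.

By Lemma A.1, $\|g_n\|$ is tight. By Lemma A.2, $\mu_{s_n}\to\mu_s$ vaguely on $O_s$, so $a_n$ is tight too. Along a subsequence, $(x,g_n,a_n)\Rightarrow(x,g,a)$, where functions are identified with their coordinates in $\mathbb R^{\mathbb N}$.

Lemma A.2 also gives $D\int_I|\Phi_{s_n}-\Phi_s(x)|\to0$ in probability on $\{x\in O_s\}$. A constant $k$-th derivative is removed by $\Pi^\perp$. Hence the distance from $\sigma g_n$ to $\Pi^\perp\mathcal C(a_n)$ tends to zero in probability on this event. By compactness,
$$\sigma g\in\Pi^\perp\mathcal C(a)\quad\text{a.s. on }\{x\in O_s\}.\tag{7}$$

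For continuous $\chi\ge0$ with compact support in $O_s$,
$$\mathbb E[\chi(x)a]\le\liminf_n\mathbb E[\chi(x)a_n]=r\int\chi\,d\mu_s .$$
An absolutely continuous measure dominated by $r\mu_s$ is dominated by its absolutely continuous part. Thus $\mathbb E[a\mid x]\le rm_s(x)$ on $O_s$. With $h=s(x)$, Jensen's inequality gives
$$\mathbb E[h^\beta a^\theta]\le r^\theta J(s).\tag{8}$$

**The rule.** Write $Y_I(\varphi_i)=\langle g_n,\varphi_i\rangle+\xi_{n,i}$. Given $x$, the $\xi_{n,i}$ are sums of centred i.i.d. terms of size $O(\sqrt{D/\nu})$. Their covariances tend in probability to $h\,\delta_{ii'}$, because $s_n\to s$ in $L^1$. Their fourth moments are bounded, and $H_I\to h$ in probability.

So, jointly with the previous variables, $(H_I,\xi_n)\Rightarrow(h,\sqrt hZ)$. Here $Z$ is a standard Gaussian sequence independent of $(x,g,a)$.

Estimate the coefficient on $(\varphi_i)_I$, for $i\le N_0$, by
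$$\nu^{-1/2}\Big[Y_I(\varphi_i)+\psi_i\big(H_I,Y_I(\varphi_1),\dots,Y_I(\varphi_{N_1})\big)\Big],$$
where each $\psi_i$ is a fixed trigonometric polynomial with rational frequencies. For large $n$ this is a combination of base estimators. Its risk, multiplied by $\nu/D$, converges to
$$\sum_{i\le N_0}\mathbb E\Big[\sqrt hZ_i+\psi_i\big(h,(g+\sqrt hZ)_{1},\dots,(g+\sqrt hZ)_{N_1}\big)\Big]^2.\tag{9}$$

Such polynomials are dense in $L^2$ of any probability measure on $\mathbb R^{N_1+1}$, by continuity and uniqueness of Fourier transforms. By martingale convergence, the infimum of (9) over $N_1$ and $\psi$ is therefore the Bayes risk for the first $N_0$ coordinates of $g$, given $(h,g+\sqrt hZ)$.

The event $\{h=0\}$ contributes nothing to this risk. On $\{h>0\}$, apply Lemma A.5 to $\sigma g/\sqrt h$, conditionally on $h$. By (7) and (8), the infimum is at most
$$(\kappa+\varepsilon)\mathbb E[h^\beta a^\theta]+C_\varepsilon\mathbb Eh\le(\kappa+\varepsilon)r^\theta J(s)+C_\varepsilon .$$
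Adding the three parts yields
$$\limsup_n n^\beta R_n(\hat s,s_n)\le(\kappa+\varepsilon)J(s)+(C+C_\varepsilon)r_0^{-\theta}.$$
Let $r_0\to\infty$, then $\varepsilon\to0$. ∎

*Proof of Corollary 3.1.* The general statement follows from the theorem and the compactness of $\mathcal F$ (Lemma A.2). For nonincreasing $s\le B$, Hölder's inequality gives
$$J(s)\le\Big(\int s\Big)^{1/3}\Big(\int s^{1/2}m_s\Big)^{2/3}\le(2/3)^{2/3}B .$$
If $B\ge3$, equality holds for $s(x)=B(1-Bx/3)_+^2$. ∎

### 3.3. Suboptimality of maximum likelihood

**Theorem 3.2 (Inefficiency).** *Let $\mathcal F$ be the nonincreasing class and $\tilde s$ the Grenander estimator, or let $\mathcal F$ be the log-concave class and $\tilde s$ the log-concave maximum likelihood estimator. There is an absolute constant $\delta_0>0$ such that, for every $s\in\mathcal F$ and $\delta>0$,*
$$\liminf_n\ n^\beta\sup_{t\in\mathcal F,\ \|t-s\|\le\delta}R_n\big(\min(\tilde s,B),t\big)\ge(\kappa_k+\delta_0)J(s).$$

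Truncation at $B$ only lowers the loss, so the bound also holds for $\tilde s$. The excess arises in the interior of the support and is unrelated to boundary spikes.

The mechanism is as follows. Between its *knots*, that is, the jumps of $\tilde s$ or the kinks of $\log\tilde s$, the estimator has $\mu_{\tilde s}=0$. A nearly least favourable prior puts a fixed fraction of its mass $\mu_n$ at a distance from these knots. So $\tilde s$ cannot be close to the posterior mean.

*Proof.* All constants $C,c$ in this proof are absolute. Use the prior from the proof of Theorem 3.1(i), with $|\lambda|$ large, and fix one of its intervals $V$.

Let $\Omega_n$ be the event that the distribution functions of $\tilde s$ and $\bar t$ are uniformly within $\delta_n$, where $\delta_n\to0$ slowly. By (B1) and (B2), $\mathbb P(\Omega_n)\to1$.

Uniformly on $\Omega_n$, we have $\sup_V|\tilde s-\bar t|\to0$ and $\int_V|\Phi_{\tilde s}-\Phi_{t_n}|\to0$. This follows from monotonicity when $k=1$, and from Lemma A.2 when $k=2$. In particular, the values of $\tilde s$ on $V$ eventually lie in (3). It suffices to prove
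$$\liminf_n n^\beta\,\mathbb E\Big[\mathbf 1_{\Omega_n}\int_V(\tilde s-t_n)^2\Big]\ge(\kappa-\varepsilon+\delta_0)\Lambda_V.\tag{10}$$

Put $T=|\lambda|^\theta$ and $\tau=\Delta/T$. Use the coordinate $y=(x-\min V)/\tau\in[0,NT]$, and represent a function $u$ by $u^*(y)=\sqrt{n\tau/h}\,u(x)$. Transform measures as $k$-th derivatives.

Then $\mu_n$ becomes a measure $\mu^*$ with mass $T$ in each block of length $T$. Densities of measures are multiplied by $(1+o(1))/m'$. With $d=(t_n-\tilde s)^*$, claim (10) reads
$$\liminf_n\ \mathbb E[\mathbf 1_{\Omega_n}\|d\|^2]/(NT)\ge\kappa-\varepsilon+\delta_0 .$$
Taking $\delta_0\le1$, we may restrict to those $n$ for which this ratio is at most $\kappa+1$.

**Step 1: a fixed fraction of the mass is moderate.** Call $y$ *moderate* if it is at distance at least 2 from the ends of its block and $\mu^*([y-2,y+2])\le A$. We claim that, for absolute constants $A,c_1>0$,
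$$\mathbb E\,\mu^*(\text{moderate points})\ge c_1NT.\tag{11}$$

Cut a block into equal windows of length $\ell\in[\ell_0,2\ell_0]$, with $\ell_0\ge3$. Let $\ell a_j$ be their masses, so that $\operatorname{av}_ja_j=1$. Rescale each window isometrically to $[0,1]$, where its mass becomes $\ell^{k+1/2}a_j$. By (15) and Lemma A.5,
$$\kappa/2\le\operatorname{mmse}(w)/T\le C/\ell+C\,\mathbb E\operatorname{av}_ja_j^\theta .$$
For $\ell_0$ large, this gives $\mathbb E\operatorname{av}_ja_j^\theta\ge c$.

Discard the two end windows, and every window whose mass together with its neighbours exceeds $A$. The discarded fraction is at most $2\ell/T+3\ell/A$. By Hölder's inequality, these windows contribute at most $(2\ell/T+3\ell/A)^{1-\theta}$ to $\operatorname{av}_ja_j^\theta$. This is below $c/2$ for large $A$ and $T$. All points of the remaining windows are moderate, and Jensen's inequality gives (11).

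**Step 2: the noise often forbids a knot.** Fix a small $a>0$. For a location $u$, let $g_u$ be the function of $x$ with $\|g_u\|=1$ that is a positive multiple of
$$\mathbf 1_{(u,u+a]}(y)-\mathbf 1_{(u-a,u]}(y)\quad(k=1),\qquad-(a-|y-u|)_+\quad(k=2).$$
If $u$ is a knot, then $P_ng_u\le\int g_u\tilde s$, by (B1) or (B3). With $P$ the law of density $t_n$, Cauchy–Schwarz gives
$$\xi(u):=\sqrt{n/h}\,(P_n-P)g_u\le\|d\|_{L^2[u-a,u+a]}.\tag{12}$$

Condition on $t_n$. For a fixed location $z$, the variable $\xi(z)$ is asymptotically Gaussian with variance at least $1-o(1)$, uniformly in $z$ and $t_n$. Thus $\mathbb P(\xi(z)\ge2\mid t_n)\ge0.02$ for large $n$.

For $b\in(0,1)$, the functions $g_u-g_z$ with $|u-z|\le ba$ form a VC-subgraph class of bounded index. Its envelope has $L^2(P)$ norm at most $C\sqrt{bh}$. By (B5) and Markov's inequality, an absolute $b$ can be chosen so that
$$\Xi_z=\Big\{\inf_{|u-z|\le ba}\xi(u)\ge1\Big\}\quad\text{satisfies}\quad\mathbb P(\Xi_z\mid t_n)\ge0.01 .\tag{13}$$

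**Step 3: the right side of (12) is usually small.** Put $E_y=\|d\|_{L^2[y-2,y+2]}$. On $\Omega_n$, every moderate $y$ satisfies
$$\sup_{[y-1,y+1]}|d|\le C(1+A+E_y).\tag{14}$$
Indeed, by (4), $t_n^*$ (if $k=1$) or $(h\log t_n)^*$ (if $k=2$) is within $C(1+A)$ of an element of $\mathcal P_{k-1}$ on $[y-2,y+2]$. Subtract this polynomial from $\tilde s^*$ or $(h\log\tilde s)^*$. The result is monotone or concave, so its supremum norm on the inner interval is at most $C$ times its $L^2$ norm on the outer one. Finally, $h\log$ is bi-Lipschitz on $[h,2h]$ with absolute constants. This proves (14).

The moderate points in any interval of length 2 have mass at most $A$. By Fubini's theorem and Markov's inequality,
$$\mathbb E\big[\mathbf 1_{\Omega_n}\mu^*(y\text{ moderate}:E_y>A')\big]\le2A(\kappa+1)NT/A'^2 .$$
Choose $A'$ so that this is at most $c_1NT/200$. Then choose $a\le1/3$ so that $C\sqrt{2a}\,(1+A+A')<1$, with $C$ from (14).

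Suppose that $\Omega_n\cap\Xi_z$ occurs and that $[z-ba,z+ba]$ contains a moderate $y$ with $E_y\le A'$. By (12) and (14), this interval then contains no knot.

**Step 4: a statistic correlated with the error.** Let $(\chi_z)_{z\in ba\mathbb Z}$ be a smooth nonnegative partition of unity by translates, with $\chi_z$ supported in $[z-ba,z+ba]$. Summing over supports contained in $(0,NT)$, define
$$v=\sigma(-1)^k\mathbf 1_{\Omega_n}\sum_z\mathbf 1\{\text{no knot in }[z-ba,z+ba]\}\,\chi_z^{(k)}.$$
This is a function of the data, and $\|v\|^2\le CNT$.

On an interval without knots, $\sigma(t_n-\tilde s)^{(k)}=\mu_{t_n}-\Phi_{t_n}+\Phi_{\tilde s}$. Integrating by parts and using (4), (11), (13) and Step 3 gives
$$\mathbb E\langle d,v\rangle\ge\big(c_1/100-c_1/200-o(1)\big)NT .$$
By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\Omega_n}\|\mathbb E[d\mid X]\|^2]\ge(\delta_0-o(1))NT$ for an absolute $\delta_0>0$.

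The quantity $\|d-\mathbb E[d\mid X]\|^2$ is bounded by $4N\max\|w\|^2$. By (5), its expectation on $\Omega_n$ is thus at least $(\kappa-\varepsilon-o(1))NT$. Adding these two orthogonal contributions proves (10). ∎

### 3.4. Log-concave densities on the real line

Let $\mathcal L$ be the set of all log-concave densities on $\mathbb R$, and let $d_H^2(s,t)=\int(\sqrt s-\sqrt t)^2$. The lemniscate constant is
$$\varpi=\tfrac12\int_0^1z^{-3/4}(1-z)^{-1/2}\,dz=2.622\ldots$$

**Theorem 3.3.** *With the infimum taken over all density estimators,*
$$\lim_n n^{4/5}\inf_{\check s}\sup_{s\in\mathcal L}\mathbb E_sd_H^2(\check s,s)=\frac34\Big(\frac{2\varpi^2}3\Big)^{2/5}\kappa_2 .$$
*For the log-concave maximum likelihood estimator, the lower limit of $n^{4/5}\sup_{\mathcal L}\mathbb E_sd_H^2(\tilde s,s)$ is at least $1+\delta_0/\kappa_2$ times this value.*

No bound on the density or its support is imposed here.

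*Proof.* Let $K(s)=\int s^{1/5}|(\log s)''|^{2/5}$, with the second derivative taken pointwise almost everywhere. This functional is invariant under affine changes of variable.

**The extremal problem.** We use the quantile parametrization of Bobkov (1996). It leads to a Sturm–Liouville problem of the type studied by Egorov and Kondratiev (1996).

Let $F$ be the distribution function of $s$, and put $Q=s\circ F^{-1}$. Since $Q'=(\log s)'\circ F^{-1}$, log-concave densities correspond, up to translation, to positive concave functions $Q$ on $(0,1)$. Changing variables gives
$$K(s)=\int_0^1U^{2/5},\qquad U=-Q''/Q\ \text{ a.e.}$$
For smooth compactly supported $y$,
$$\int Uy^2\le\int(y^2/Q)'Q'\le\int y'^2 .$$
The bound $\int Uy^2\le\int y'^2$ extends to $H_0^1(0,1)$ by Fatou's lemma. For positive $y$ in this space, Hölder's inequality yields
$$K(s)\le\Big(\int y'^2\Big)^{2/5}\Big(\int y^{-4/3}\Big)^{3/5}.$$

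Let $y$ increase from 0 to 1 according to $y'^2=\varpi^2(y^{-4/3}-1)$, and then decrease symmetrically. The substitution $z=y^{4/3}$ shows that this takes total time 1 and that $\int y^{-4/3}=3$. Hence $\int y'^2=2\varpi^2$, and
$$K(s)\le K^*:=3(2\varpi^2/3)^{2/5}.$$
Since $y''=-\frac23\varpi^2y^{-7/3}$, the choice $Q=y$ gives equality. The corresponding density $s^\star$ is bounded, and its support has finite length $\int1/y$. Rescale it to $[0,1]$.

**Lower bounds.** Use the prior from the proof of Theorem 3.1(i) at $s^\star$, with $B>\|s^\star\|_\infty$. On each $V$, clipping an estimator to the closure of (3) lowers its Hellinger loss. For $u,v$ in that range,
$$(\sqrt u-\sqrt v)^2\ge\frac{(u-v)^2}{4(1+\varepsilon)s^\star(x_0)} .$$
Also $K(s)=\int s^{\beta-1}m_s^\theta$. Summing (5) and letting $\varepsilon\to0$ gives the lower bound $\kappa_2K^*/4$. Summing (10) gives $(\kappa_2+\delta_0)K^*/4$ for $\tilde s$.

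**Upper bound.** Fix an integer $L\ge3$ and put $\gamma=1+2/L$. Cut the line at the order statistics of ranks $\lfloor jn/L^2\rfloor$, for $L\le j\le L^2-L$. Given the cut points, the observations inside each cell form an i.i.d. sample from the conditional density, which is log-concave.

In the two outer cells, use maximum likelihood. Rescale each inner cell to $[0,1]$, apply $\hat s$ to its sample, and project the result in $L^2$ onto the densities with values in $[1/\gamma,\gamma]$. Mix these estimates with weights $1/L$ for the outer cells and $1/L^2$ for the inner ones. The errors in the weights contribute $O(n^{-1/2})$ to the root mean squared Hellinger distance, and are negligible.

By (B2), the outer cells contribute at most $CL^{-1/5}n^{-4/5}$.

By concavity, $Q(u)/u$ is nonincreasing and $Q(u)/(1-u)$ is nondecreasing. So, except on an event of probability $O(1/n)$, all the rescaled inner densities take values in $[1/\gamma,\gamma]$. For such densities the projection lowers the error, $d_H^2\le\gamma\|\cdot\|^2/4$, and $J\le\gamma K$.

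Take any sequence $s_n\in\mathcal L$. By equivariance, assume mean 0 and variance 1. By (B4) and Lemma A.2, a subsequence converges to some $s\in\mathcal L$, locally uniformly inside its support. The rescaled inner densities then converge in probability, in $L^2$, to those of $s$.

By Theorem 3.1(ii) and (6), the contribution of an inner cell, multiplied by $n^{4/5}$, has upper limit at most
$$\frac{\gamma^2\kappa_2}4\int_{\text{limiting cell}}s^{1/5}|(\log s)''|^{2/5}.$$
The normalized maximal risk therefore has upper limit at most $\gamma^2\kappa_2K^*/4+CL^{-1/5}$. Let $L\to\infty$. ∎

## 4. Discussion

For the classes studied here, the local difficulty of estimation is an explicit integral times a constant that depends only on the order of the constraint. Convexity and log-concavity share the constant $\kappa_2$. Cross-validation attains the bound without using the least favourable prior, because it learns the Bayes rule for the blocks of the density at hand.

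The results are asymptotic, and the base estimators were chosen for the proof rather than for moderate sample sizes. The numerical values of $\kappa_k$ and of the efficiency of maximum likelihood are not determined. The conditions on $p$ are only shown to be sufficient, and higher dimensions are not treated.

## Appendix A: Proofs for Section 3

### A.1. Properties of shape classes

Fix $\rho\in(\theta,1/k)$. Let $\omega(s,I)$ be the distance from $s$ to $\mathcal P_{k-1}$ in $L^\infty(I)$.

**Lemma A.1.** *Let $s$ belong to a shape class of order $k$, or satisfy $|s|\le B$ and $\sigma s^{(k)}\ge0$. Then, for every $D\ge1$,*
$$\sum_{I\in\mathcal I_D}\omega(s,I)^\rho\le CD^{1-k\rho}.$$
*Consequently, the squared distance from $s$ to the piecewise polynomials of degree less than $k$ on $\mathcal I_D$ is at most $CD^{-k\rho}$.*

*Proof.* Suppose $\mu=\sigma s^{(k)}\ge0$. Testing against a cutoff function gives $\mu([t,1-t])\le Ct^{1-k}$. Also $\omega(s,I)\le D^{1-k}\mu(I)$. By Hölder's inequality, the $O(tD)$ intervals at distance between $t$ and $2t$ from the boundary contribute at most $C(tD)^{1-k\rho}$. Sum over $t=2^j/D$, and bound $\omega$ by $B$ on the two end intervals.

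Now let $s$ be log-concave, with supremum $M\le B$. Each set $\{e^{-l-1}<s/M\le e^{-l}\}$, $l\ge0$, consists of at most two intervals. On each, $s=Me^{-l}e^g$, where $g$ is concave with values in $[-1,0]$. For $I$ inside such an interval,
$$\omega(s,I)\le Ce^{-l}\big[\omega(g,I)+(\operatorname{osc}_Ig)^2\big].$$
The oscillations sum to at most 2. The first case and Hölder's inequality bound the contribution of level $l$ by $Ce^{-l\rho}D^{1-2\rho}$.

Assign every other interval meeting the support to the highest level set it meets. Each level receives at most four of them, so their total contribution is at most $C\sum_le^{-l\rho}$.

The last assertion follows from $\omega^2\le B^{2-\rho}\omega^\rho$. ∎

**Lemma A.2.** *If log-concave densities $s_n$ converge weakly to a density $s$, then $\log s_n\to\log s$ locally uniformly on $O_s$, and $\Phi_{s_n}\to\Phi_s$ in $L^1_{\rm loc}(O_s)$. Every shape class is compact in $L^2$, and convergence $s_n\to s$ within it implies $\mu_{s_n}\to\mu_s$ vaguely on $O_s$.*

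*Proof.* By (B4), the concave functions $\log s_n$ converge almost everywhere on $O_s$. They therefore converge locally uniformly, and their derivatives are locally bounded and converge almost everywhere. This proves the first assertion.

Shape classes are closed, and Lemma A.1 makes them totally bounded. Finally, $\mu_{s_n}\to\mu_s$ as distributions, hence vaguely, since these measures are nonnegative. ∎

### A.2. Fine scales

Consider the functions that are polynomials of degree at most $k$ on each half of $[0,1)$ and are orthogonal to $\mathcal P_k$. Choose an orthonormal basis $\varphi_1,\dots,\varphi_{k+1}\in\mathcal G$ of this space. Its copies on all dyadic intervals, listed by scale, form an orthonormal basis of $\mathcal P_k^\perp$ (Alpert, 1993).

**Lemma A.3.** *Let $s\in\mathcal F$, let $D$ be a power of two, and put $r=\sqrt\nu D^{-k-1/2}$. Consider the component of $s$ orthogonal to the piecewise polynomials of degree at most $k$ on $\mathcal I_{2^{l_0}D}$. For large $n$, a combination of base estimators with values in the same subspace estimates it with risk at most*
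$$C(D/\nu)(1+r^\rho)2^{-cl_0}+C\nu^{-k\rho}.$$
*The last term is $o(\nu^{-\beta})$.*

*Proof.* Put $\gamma=\rho/\theta-1\in(0,1/2)$, and choose an integer $q$ with $(q-1)\gamma\ge4$. A Vandermonde system gives $\Gamma(y)=\sum_{j=1}^qc_j\sin(jy)$ with $|\Gamma(y)-y|\le C|y|^q$ for all $y$.

For $0<\tau\le1$, let $\psi_\tau(y)=y-\Gamma(\tau y)/\tau$. Then
$$|\psi_\tau(y)|\le C\tau^{q-1}|y|^q,\qquad|\psi_\tau(y)-y|\le C/\tau .$$
Suppose $\mathbb E\xi^{2q}\le C$. Using the first bound when $|\vartheta|\le1/\tau$ and the second otherwise, we get
$$\mathbb E\big(\psi_\tau(\vartheta+\xi)-\vartheta\big)^2\le C\min(\vartheta^2,\tau^{-2})+C\tau^{2q-2}\le C\tau^{-2}|\vartheta|^\rho+C\tau^{2q-2}.$$

For $l\ge l_0$ with $2^lD\le\nu$, take $\tau=2^{-\lfloor\gamma l/4\rfloor}$. For $I\in\mathcal I_{2^lD}$ and $i\le k+1$, estimate $\vartheta_{I,i}=\sqrt\nu\langle s,(\varphi_i)_I\rangle$ by $\psi_\tau(Y_I(\varphi_i))$. Bernstein's inequality gives the moment condition. Only finitely many triples are needed, whatever $s$ and $l$.

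By Lemma A.1, $\sum_{I,i}|\vartheta_{I,i}|^\rho\le CDr^\rho2^{-\gamma l}$. The risk at level $l$ is therefore at most
$$C(D/\nu)\big(r^\rho2^{-\gamma l/2}+2^{-l}\big).$$
Sum over $l$, and estimate the finer coefficients by zero. Lemma A.1 bounds their contribution by $C\nu^{-k\rho}$, and $k\rho>\beta$. ∎

The proof uses only Lemma A.1 and moment bounds on the noise. It thus applies in white noise to $f\in\mathcal C(R)$ with $R\ge1$, taking $s=f/R$, $\nu=R^2$, $D\asymp R^\theta$ and $l_0=0$. This recovers the classical bound $\varrho(R)\le C(1+R^\theta)$.

### A.3. The Gaussian model

Constants in this section do not depend on $B$. For square-integrable $f$, put $f^\circ=f-\mathbb E[f\mid Y]$. For an orthogonal projection $\Pi$ and a linear contraction $U$,
$$\mathbb E\|\Pi f^\circ\|^2\le\min\{\operatorname{rank}\Pi,\operatorname{mmse}(\Pi f)\},\qquad\operatorname{mmse}(Uf)\ge\mathbb E\|Uf^\circ\|^2.\tag{15}$$
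The rank bound follows by comparison with the estimator $\Pi Y$. The other bounds hold because an observation of $Uf$ can be simulated from $Y$, as $UY+(\mathrm{Id}-UU^*)^{1/2}\dot W_1$ with an independent noise $\dot W_1$.

The next lemma combines duplication of a Gaussian observation (Nemirovski, 2000) with penalized selection (Birgé and Massart, 2001).

**Lemma A.4.** *Let $S$ take values in $\{1,2,\dots\}$, with $(f,S)$ independent of the noise. Let $\operatorname{mmse}(\cdot\mid S)$ be the Bayes risk when $S$ is also observed. For $0<\eta\le1/2$,*
$$\operatorname{mmse}(f)\le(1+10\eta)\operatorname{mmse}\big(\sqrt{1-\eta}\,f\mid S\big)+C\eta^{-2}(1+\mathbb E\log S).$$

*Proof.* Set $Y'=Y+\sqrt{\eta/(1-\eta)}\,\dot W_1$ and $Y''=Y-\sqrt{(1-\eta)/\eta}\,\dot W_1$. These observe $f$ with independent noises of variances $1/(1-\eta)$ and $1/\eta$.

Choose estimators $g_l(Y')$ such that $d_l=\|g_l-f\|^2$ satisfies
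$$\mathbb Ed_S\le(1-\eta)^{-1}\operatorname{mmse}\big(\sqrt{1-\eta}\,f\mid S\big)+1 .$$
Let $\hat l$ minimize $\|g_l\|^2-2Y''(g_l)+16\eta^{-2}\log l$ to within 1.

The noise term in the comparison of $l$ with $S$ is $2\eta^{-1/2}Z_l\|g_l-g_S\|$, where $Z_l$ is standard Gaussian given $(f,S,Y')$. It is at most $\eta(d_l+d_S)+2\eta^{-2}Z_l^2$. Hence
$$(1-\eta)d_{\hat l}\le(1+\eta)d_S+16\eta^{-2}\log S+1+2\eta^{-2}\sum_l(Z_l^2-8\log l)_+ .$$
The $l$-th summand has expectation at most $Cl^{-2}$, and $(1+\eta)/(1-\eta)^2\le1+10\eta$. ∎

*Proof of Proposition 3.1.* Let $\bar\kappa=\limsup_r r^{-\theta}\varrho(r)$, which is finite by Section A.2.

**From admissible pairs to priors.** Place $N$ independent, isometrically rescaled copies of $w$ side by side. Add a deterministic $k$-fold primitive of the corresponding copies of $\lambda$. The sum has a nonnegative $k$-th derivative of mass $N^{k+1/2}|\lambda|$. By (15),
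$$N\operatorname{mmse}(w)\le k+\varrho\big(N^{k+1/2}|\lambda|\big).$$
Since $\varrho$ is nondecreasing, $\liminf_rr^{-\theta}\varrho(r)\ge\operatorname{mmse}(w)/|\lambda|^\theta$. A smooth bump of integral zero with a random sign shows that this lower limit is positive.

**From priors to admissible pairs.** It remains to find pairs whose ratio approaches $\bar\kappa$. Fix $\eta\in(0,1/4)$ and a smooth function $0\le\zeta\le1$, compactly supported in $(0,1)$ and equal to 1 on $[\eta,1-\eta]$. A number $\delta>0$ will be chosen below, depending only on $\eta$ and $\zeta$.

The set $\mathcal C(1)$ has a finite partition with the following property. Each cell has a function $G\ge0$ with $\int G\le\delta$ such that
$$|f_1^{(i)}-f_2^{(i)}|\le G\quad\text{a.e., for all }i<k\text{ and all }f_1,f_2\text{ in the cell}.$$
To obtain it, record the values of these derivatives on a fine grid, to a fine precision. They are uniformly bounded, the last is monotone, and the others are uniformly Lipschitz.

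Along a sequence $r\to\infty$, take random $f\in\mathcal C(r)$ with $\operatorname{mmse}(f)=(\bar\kappa+o(1))r^\theta$. We may assume that $f$ takes finitely many values. Indeed, rounding to a fine net changes the observation law little in total variation, and estimators may be confined to the bounded set $\mathcal C(r)$.

Apply Lemma A.4, with $S$ the cell of $f/r$. For some cell, the function $f_1=\sqrt{1-\eta}\,f$ conditioned on that cell satisfies
$$\operatorname{mmse}(f_1)\ge(\bar\kappa-C\eta-o(1))r^\theta .$$

Fix a value $u$ of $f_1$, let $\Pi_\zeta$ be the projection onto $\zeta^\perp$, and put
$$w=\zeta\,\Pi_\zeta(f_1-u).$$
This function is compactly supported and has integral zero. By Leibniz's formula,
$$w^{(k)}\ge-u^{(k)}-C_\zeta\,r(G+\delta).$$
Choose $\delta$ with $2C_\zeta\delta\le\eta$. Then $(w,\lambda)$ is admissible for some $\lambda$ of mass $(1+\eta)r$.

The map $\zeta\Pi_\zeta$ is a contraction, and $\mathrm{Id}-\Pi_\zeta$ has rank one. So (15) gives
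$$\operatorname{mmse}(w)^{1/2}\ge\big(\mathbb E\|\zeta f_1^\circ\|^2\big)^{1/2}-1 .$$
By (15) and rescaling, each end interval of length $\eta$ contributes at most $k+\varrho(\eta^{k-1/2}r)\le C+C\eta^{1/3}r^\theta$ to $\mathbb E\|f_1^\circ\|^2$. Therefore
$$\operatorname{mmse}(w)\ge(\bar\kappa-C\eta^{1/3}-o(1))r^\theta .$$
Let $r\to\infty$, then $\eta\to0$. ∎

**Lemma A.5.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every random pair $(g,a)$ with $g\in\Pi^\perp\mathcal C(a)$ satisfies*
$$\operatorname{mmse}(g)\le(\kappa+\varepsilon)\,\mathbb Ea^\theta+C_\varepsilon .$$

*Proof.* Let $L_k$ be the normalized Legendre polynomial of degree $k$ on $[0,1]$, with $L_k^{(k)}=C_0>0$. We have $g+cL_k\in\mathcal C(a)$ for some real $c$. Rounding $c$ upwards gives an integer $j$ with
$$g+jL_k\in\mathcal C(\lceil a\rceil+C_0).$$
Take the smallest such $j$. Necessarily $|j|\le C(1+a)$. Number the pairs $(\lceil a\rceil,j)$ by a label $S$ with $\log S\le C\log(2+a)$.

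Given $S$, the function $\sqrt{1-\eta}\,g$ is a known translate of an element of $\mathcal C(\lceil a\rceil+C_0)$. By Proposition 3.1,
$$\operatorname{mmse}\big(\sqrt{1-\eta}\,g\mid S\big)\le\mathbb E\varrho(a+1+C_0)\le(\kappa+\eta)\mathbb Ea^\theta+C_\eta .$$
Apply Lemma A.4, use $\log(2+a)\le\eta^3a^\theta+C_\eta$, and take $\eta$ small. ∎

## Appendix B: Key results from the literature

**(B1)** The Grenander estimator is the left derivative of the least concave majorant $\tilde F$ of the empirical distribution function $F_n$. One has $\tilde F\ge F_n$, with equality at the knots. For every concave distribution function $F$ on $[0,1]$, $\|\tilde F-F\|_\infty\le\|F_n-F\|_\infty$ (Grenander, 1956; Marshall, 1970).

**(B2)** The univariate log-concave maximum likelihood estimator satisfies $\sup_{s\in\mathcal L}\mathbb E_sd_H^2(\tilde s,s)\le Cn^{-4/5}$ (Kim and Samworth, 2016).

**(B3)** For this estimator, $\log\tilde s$ is piecewise affine on its support. Moreover $P_ng\le\int g\tilde s$ whenever $\log\tilde s+\eta g$ is concave for some $\eta>0$ (Dümbgen and Rufibach, 2009, Theorems 2.1 and 2.2).

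**(B4)** If log-concave densities converge weakly to a density, the limit is log-concave and the convergence holds almost everywhere (Cule and Samworth, 2010, Proposition 2). A univariate log-concave density of variance 1 is bounded by 1 (Lovász and Vempala, 2007, Lemma 5.5).

**(B5)** For a measurable VC-subgraph class with envelope $G$, $\mathbb E\sup_g\sqrt n|(P_n-P)g|\le C\|G\|_{L^2(P)}$, where $C$ depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).
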